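# Existence of the Central Extreme Subspace, Before and After Contour Projection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dimension reduction for extreme regression targets the central extreme subspace (CES), the smallest subspace that is sufficient for large responses in the sense of tail conditional independence. When such a subspace exists has been an open question. We prove that it exists for every response if and only if any two linear projections of the predictors have maximal correlation below one, conditionally on their common part. We then evaluate this criterion in dimension at least three. For elliptical predictors with a bounded non-increasing density generator, it is equivalent to an explicit decay condition, which holds whenever the radius lies in a max-domain of attraction. For non-degenerate i.i.d. predictors, it forces the components to be sub-Gaussian and unbounded. Thus multivariate $t$ predictors always have a CES, while independent $t$ predictors need not. For contour-projected elliptical predictors that can be reduced by at least two dimensions, we show that mirror symmetry of the tail is the only obstacle to existence. Finally, for normal scale mixtures and responses with a bounded limiting relative risk, we determine when contour projection can lose a direction.

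**Keywords and phrases:** conditional extremes, contour projection, elliptically contoured distribution, maximal correlation, sufficient dimension reduction.

## 1. Introduction

Inference on the tail of a response rests on few observations, so reducing the dimension of the predictors is especially valuable there. Gardes (2018), Aghbalou et al. (2024) and Chen & Zeng (2024) have adapted sufficient dimension reduction (SDR) to this task. They look for a subspace that becomes sufficient for the event $\{Y>y\}$ as $y$ grows. To have a definite parameter to estimate, one needs a smallest such subspace, the *central extreme subspace* (CES).

In classical SDR, a density with convex support guarantees a smallest sufficient subspace (Cook 1998). That argument does not carry over to the tail. Tail sufficiency holds only in the limit, and the relevant predictor values may escape to infinity. Aghbalou et al. (2024) therefore work with a subspace of minimum dimension, which is not known to be unique. Chen & Zeng (2024) record the question as open and adopt a stronger, uniform notion of sufficiency. They handle heavy tails by projecting the predictors onto an elliptical contour. They leave open whether the projected predictors have a CES, and they assume that their second-order methods recover every direction.

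In this paper, we study these three questions. First, we give a necessary and sufficient condition for the CES to exist for every response, with no assumption on the predictors (Theorem 1). When the predictors have a density, the same condition characterizes uniqueness of the subspace of minimum dimension.

Second, we evaluate the condition in dimension $p\ge3$. Among i.i.d. predictors, it excludes all heavy-tailed laws and all non-degenerate bounded laws, and we characterize it for log-concave laws (Theorem 2). We also characterize it for elliptical laws with a bounded non-increasing generator (Theorem 3). In that class, the usual domain-of-attraction assumption on the radius is enough (Corollary 2). Ellipticity is normally assumed for the sake of inverse regression. These results show that it also helps to make the target well defined.

Third, we settle existence after contour projection whenever at least two dimensions can be removed (Theorem 4). For normal scale mixtures and a bounded limiting relative risk, we find the exact condition under which the projection loses no direction (Theorem 5). Outside this regime, it can lose a direction even for multivariate $t$ predictors.

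Our work has several precedents. The intersection property of exact conditional independence is classical (San Martín et al. 2005), and it need not survive approximation (Kenig 2025). Maximal correlation is known to govern the two-component Gibbs sampler (Liu et al. 1994, Qin 2022), and the proof of Theorem 1 uses a conditional version of the Cheeger argument of Lawler & Sokal (1988). Theorem 4 is the tail counterpart of a result of Luo et al. (2009), who showed that contour symmetry is what prevents a central subspace for exact sufficiency. Gardes (2018) proved uniqueness under full support for a different notion of tail sufficiency. The existence theorem of Chen & Zeng (2024) for their uniform notion needs a stronger hypothesis than stated, as Section 3.3 explains.

Section 2 collects the definitions. Section 3 treats general and independent predictors, Section 4 elliptical predictors, and Section 5 contour projection. The proofs are given in the Supplementary Material that follows.

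## 2. Background

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $e_1,\dots,e_p$ for the standard basis. For a subspace $S$, let $P_S$ be the orthogonal projection onto $S$, and let $G_S$ be the group of orthogonal matrices that fix every point of $S$. For a unit vector $v$, let $H_v=I-2vv^\top$.

For an integrable function $f$ of the predictors $X\in\mathbb R^p$, put
$$E_Sf=E(f\mid P_SX),\qquad \delta_S(f)=\|f-E_Sf\|_1 .$$
Since $E_S$ is a contraction,
$$\inf_a\|f-a(P_SX)\|_1\le\delta_S(f)\le2\inf_a\|f-a(P_SX)\|_1. \tag{2.1}$$
In particular, $\delta_T(f)\le2\delta_S(f)$ when $S\subseteq T$. Constants $C$ may change from line to line.

### 2.2 Sufficient dimension reduction for extremes

A *response* is a real random variable $Y$, jointly distributed with $X$, with no atom at its right endpoint $y^+$. Its *relative risk* at a level $y<y^+$ is
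$$f_y=\Pr(Y>y\mid X)/\Pr(Y>y).$$

**Definition 1** (Aghbalou et al. 2024). A subspace $S$ is an *extreme SDR space* if $\delta_S(f_y)\to0$ as $y\to y^+$.

**Definition 2.** The *CES* is an extreme SDR space that is contained in all the others. We say that $X$ has the *intersection property* if the CES exists for every response.

Any subspace containing an extreme SDR space is again one. Hence the CES exists if and only if the extreme SDR spaces are closed under pairwise intersection.

Chen & Zeng (2024) require $f_y-E_Sf_y\to0$ uniformly and call $S$ an *EDR subspace*. We read this as $\|f_y-E_Sf_y\|_\infty\to0$, and we call the corresponding smallest subspace the *uniform CES*. This requirement is much stronger. If $Y$ is a function of $X$, it forces $\{Y>y\}$ to be determined exactly by $P_SX$ for large $y$. For instance, when $X$ is multivariate $t$ and $Y=X_1+\sin X_2$, Definition 1 discards $X_2$ and the uniform notion does not.

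### 2.3 Elliptically contoured distribution

An elliptically contoured (EC) vector is an invertible affine image of a spherical vector. Such maps preserve the intersection property, so we always standardize. Thus $X=RU$, where $U$ is uniform on the unit sphere and independent of the radius $R>0$. In these coordinates $U$ is the vector of *contour-projected predictors*. If $X$ has density $g(\|x\|^2)$, we call $g$ the *generator*.

## 3. Existence for general predictors

### 3.1 A necessary and sufficient condition

A smooth positive density does not guarantee a CES.

**Example 1.** Let $X_1,\dots,X_p$ be i.i.d. Student $t$ variables with $p\ge2$, and let $Y=\max_j|X_j|$. A large value of $Y$ is caused by a single large coordinate. Hence, for each $w\in\{-1,1\}^p$, the events $\{Y>y\}$ and $\{|w^\top X|>y\}$ differ by an event of probability $o\{\Pr(Y>y)\}$. All $2^{p-1}$ lines $\mathrm{span}(w)$ are extreme SDR spaces. Their intersection $\{0\}$ is not.

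Here different projections carry almost the same information about a rare event. To measure this effect for subspaces $S$ and $T$, put $W=S\cap T$ and define the *conditional maximal correlation*
$$\rho(S,T)=\sup E(ab).$$
The supremum is over functions $a$ of $P_SX$ and $b$ of $P_TX$ with $E_Wa=E_Wb=0$ and $\|a\|_2,\|b\|_2\le1$.

**Theorem 1.** *Let $X$ be any random vector in $\mathbb R^p$. For subspaces $S$ and $T$, the following are equivalent.*

*(i) For every response, if $S$ and $T$ are extreme SDR spaces, then so is $S\cap T$.*

*(ii) $\rho(S,T)<1$.*

*(iii) There is $C<\infty$ such that $\delta_{S\cap T}(f)\le C\{\delta_S(f)+\delta_T(f)\}$ for all integrable $f$.*

*In (iii) one can take $C=2/\{1-\rho(S,T)\}$. Consequently, $X$ has the intersection property if and only if $\rho(S,T)<1$ for all $S,T$. If $X$ has a Lebesgue density, this is also equivalent to uniqueness, for every response, of the extreme SDR space of minimum dimension.*

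The criterion involves neither a response nor a threshold. It is also insensitive to bounded changes of the density.

**Corollary 1.** *If the law of $X'$ has a density with respect to the law of $X$ that is bounded above and away from zero, then $X'$ has the intersection property if and only if $X$ does.*

### 3.2 Independent predictors

Example 1 reflects a general restriction on independent predictors. Let $\Lambda(\theta)=\log Ee^{\theta X_1}$.

**Theorem 2.** *Let $p\ge3$, and let $X_1,\dots,X_p$ be i.i.d. and non-degenerate. If $X$ has the intersection property, then $\Lambda$ is finite on $\mathbb R$ and*
$$0<\inf_\theta\Lambda''(\theta)\le\sup_\theta\Lambda''(\theta)<\infty. \tag{3.1}$$
*If $X_1$ has a log-concave density, the converse holds.*

Condition (3.1) makes $X_1$ sub-Gaussian and unbounded in both directions. Hence i.i.d. Pareto, Student $t$, exponential and uniform predictors each admit a response with no CES.

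### 3.3 The uniform notion

Theorem 1 of Chen & Zeng (2024) states that the uniform CES exists whenever the support of $X$ is convex. Convexity alone is not enough.

**Example 2.** Let $X_1$ be standard normal, and let $X_2-X_1$ be independent of $X_1$ and uniform on $[-1,1]$. The support is a convex strip. Let
$$\Pr(Y>y\mid X=x)=\frac1{2y}\Big(1+\frac{x_1^2}{x_1^2+y^2}\Big),\qquad y\ge1.$$
Clearly $\mathrm{span}(e_1)$ is an EDR subspace. The function $f_y$ is $1/y$-Lipschitz in $x_1$, and $x_2$ confines $x_1$ to an interval of length two. So $\mathrm{span}(e_2)$ is also an EDR subspace. Their intersection is not, because $\|f_y\|_\infty\to2$.

Their conclusion does hold for every EC law satisfying Assumption (A1) below; see Remark S1.

## 4. Existence for elliptical predictors

We now consider unimodal EC laws with a bounded density.

(A1) The generator $g$ is bounded, non-increasing and right-continuous on $[0,\infty)$.

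Given a projection of squared length $s$, the remaining coordinates $z$ have density proportional to $g(s+\|z\|^2)$. The next assumption says that, once such a density has dropped by a fixed factor, it keeps decaying at a sufficient polynomial rate.

(A2) There are $A>1$ and $\eta>0$ such that, for all $t>0$ and $\lambda\ge1$,
$$g(s+t)\le g(s)/A\quad\Longrightarrow\quad g(s+\lambda t)\le A\lambda^{-q/2-\eta}g(s+t), \tag{4.1}$$
both for $q=p$, $s=0$, and for $q=p-1$ and every $s\ge0$.

**Theorem 3.** *Let $p\ge3$, and let $X$ be a standardized EC vector satisfying (A1). Then $X$ has the intersection property if and only if (A2) holds. In that case there is $C=C(p,A,\eta)$ such that*
$$\|P_Sv\|\,\delta_{S\cap v^\perp}(f)\le C\{\delta_S(f)+\delta_T(f)\} \tag{4.2}$$
*for all subspaces $S,T$, all unit vectors $v\perp T$ and all integrable $f$.*

Inequality (4.2) gives identifiability at finite thresholds. If $S$ and $T$ both have dimension $d\ge1$, maximizing $\|P_Sv\|$ yields
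$$\|P_S-P_T\|\inf_{W\subset S,\ \dim W=d-1}\delta_W(f_y)\le C\{\delta_S(f_y)+\delta_T(f_y)\}.$$
Thus two subspaces that both predict the exceedance well are close, unless a smaller subspace also predicts it well. The constant depends neither on the response nor on $y$.

Assumption (A2) follows from the standard condition of extreme value theory.

**Corollary 2.** *Let $p\ge3$, and let $X$ be an EC vector satisfying (A1). If $R$ is in the max-domain of attraction of a Fréchet, Gumbel or Weibull law, then the CES exists for every response.*

This covers the multivariate normal, $t$, slash and contaminated normal laws, and the uniform law on an ellipsoid. By Corollary 1, the conclusion extends to every density bounded above and below by positive multiples of $(1+\|x\|)^{-p-\nu}$ with $\nu>0$. Finite mixtures of multivariate $t$ laws with different centres and scatter matrices are non-elliptical examples.

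Ellipticity alone does not suffice. The generator $g(s)\propto(2+s)^{-p/2}\log^{-2}(2+s)$ violates (4.1) at $s=0$. The light-tailed generator $g(s)\propto\exp(-\lfloor s\rfloor^2)$ also violates (4.1): take $s+t$ equal to a large integer, $\lambda=1/(2t)$, and let $t\to0$.

The proof of sufficiency rests on the following lemma, which is also used in Section 5. It writes a rotation as a short product of rotations from two subgroups, in the spirit of Lowenthal (1971).

**Lemma 1.** *Let $\Delta\ge0$ be a function on the orthogonal group of $\mathbb R^N$ with $\Delta(OO')\le\Delta(O)+\Delta(O')$, and put $\Delta(S)=\sup_{O\in G_S}\Delta(O)$. Let $v,e$ be orthonormal vectors in $T^\perp$ with $e\perp S$ and $P_Sv\ne0$. Then*
$$\Delta(S\cap v^\perp)\le4\{\Delta(S)+\Delta(T)\}/\|P_Sv\|.$$

## 5. Contour projection

### 5.1 Existence on the contour

Let $F_y=\Pr(Y>y\mid U)/\Pr(Y>y)$, and fix $r\in\{1,\infty\}$. We call $S$ *contour-sufficient* if
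$$\|F_y-E(F_y\mid P_SU)\|_r\to0.$$
For $r=\infty$ these are the EDR subspaces of $Y$ given the contour-projected predictors in Chen & Zeng (2024). For $r=1$ they are the extreme SDR spaces of $Y$ given $U$.

**Theorem 4.** *Let $X$ be any standardized EC vector, and let $r\in\{1,\infty\}$. Let $S_0$ be a contour-sufficient subspace of minimum dimension, and assume that $\dim S_0\le p-2$.*

*(i) Every contour-sufficient subspace contains $S_0$ or $S_0^\perp$. In particular, $S_0$ is unique if $\dim S_0<p/2$.*

*(ii) There is a contour-sufficient subspace contained in all the others if and only if no unit vector $v\in S_0$ satisfies $\|F_y\circ H_v-F_y\|_r\to0$. That subspace is then $S_0$.*

The exception in (ii) occurs, for example, when the tail depends on $U$ through $|U_1|$, which the other coordinates also determine. Part (i) shows that, in dimension below $p/2$, there is still a unique target of minimum dimension.

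### 5.2 Loss of directions

Since $R$ and $U$ are independent, $E\{a(P_SX)\mid U\}$ is a function of $P_SU$. Hence sufficiency for $X$ implies contour-sufficiency, as in Lemma 1 of Chen & Zeng (2024). Exhaustive estimation from $U$ requires a converse.

We take $r=1$. We say that $Y$ has a *bounded limiting relative risk* if $f_y$ converges in $L^1$ to a bounded function. This is a version of the proportional tails model of Einmahl et al. (2016).

**Theorem 5.** *Let $p\ge3$ and $X=\sigma Z$, where $Z\sim N(0,I_p)$ and $\sigma>0$ is independent of $Z$. The following are equivalent.*

*(i) $E\sigma^{\mathrm it}\ne0$ for every real $t$.*

*(ii) For every response with a bounded limiting relative risk, if $S$ is an extreme SDR space, $T$ is contour-sufficient and $S+T\ne\mathbb R^p$, then $T$ is an extreme SDR space.*

The restriction $S+T\ne\mathbb R^p$ is automatic when both dimensions are below $p/2$. Condition (i) holds for the normal law and, because the gamma function has no zeros, for every multivariate $t$ law. The conclusion can fail, however, when large responses are caused by large predictors.

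**Example 3.** Let $X$ be standard multivariate $t_\nu$ with $p\ge3$, and let $B$ be an independent Bernoulli$(1/2)$ variable. Put $Y=X_1$ if $X_2>0$, and $Y=2^{1/\nu}BX_1$ otherwise. The CES is $\mathrm{span}(e_1,e_2)$. Yet $F_y$ converges uniformly to a multiple of $(U_1)_+^\nu$, exactly as it does for the response $X_1$. No method based only on the limiting law of $U$ given $Y>y$ can detect $e_2$. This includes the three methods of Chen & Zeng (2024).

## Supplementary Material

### S1. Proofs of Theorem 1 and Corollary 1

**Lemma S1.** *Let $\varphi_1,\varphi_2,\dots$ be bounded nonnegative functions of $X$ with mean one. There is a response whose extreme SDR spaces are exactly the subspaces $V$ with $\delta_V(\varphi_j)\to0$.*

*Proof.* Choose $c_j>0$ with $\sum_jc_j\sup\varphi_j\le1$ and $c_{j+1}/c_j\to0$. Let $\Pr(N=j\mid X)=c_j\varphi_j$ for $j\ge1$, with the remaining mass at zero. Let $Y$ be $N$ plus an independent uniform variable on $(0,1)$.

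For $j\le y<j+1$, the function $f_y$ is a convex combination of $\varphi_j,\varphi_{j+1},\dots$, so $\delta_V(f_y)\le\sup_{i\ge j}\delta_V(\varphi_i)$. At $y=j$ the weight of $\varphi_j$ tends to one, so $\delta_V(f_y)-\delta_V(\varphi_j)\to0$ along these thresholds. ∎

*Proof of Theorem 1.* Write $W=S\cap T$ and $\rho=\rho(S,T)$. Clearly (iii) implies (i).

*(ii) implies (iii).* For $h\in L^2$, put $h_0=h-E_Wh$, $a=E_Sh_0$ and $b=E_Th_0$. Then
$$(\|a\|_2^2+\|b\|_2^2)^2=[E\{h_0(a+b)\}]^2\le\|h_0\|_2^2(1+\rho)(\|a\|_2^2+\|b\|_2^2).$$
Since $\|h-E_Sh\|_2^2=\|h_0\|_2^2-\|a\|_2^2$, and likewise for $T$, we obtain
$$(1-\rho)\|h-E_Wh\|_2^2\le\|h-E_Sh\|_2^2+\|h-E_Th\|_2^2. \tag{S.1}$$

For a subspace $V$, let $X'$ be a conditionally independent copy of $X$ given $P_VX$, and put $D_V(f)=E|f(X)-f(X')|$. Jensen's inequality and the triangle inequality give $\delta_V\le D_V\le2\delta_V$. With $h_t=I(f>t)$,
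$$D_V(f)=\int_{\mathbb R}E\{h_t(X)-h_t(X')\}^2dt=2\int_{\mathbb R}\|h_t-E_Vh_t\|_2^2\,dt.$$
Integrating (S.1) gives $(1-\rho)D_W\le D_S+D_T$. This proves (iii) with the stated constant.

*(i) implies (ii).* Suppose that $\rho=1$, and let $\varepsilon>0$. There are functions $a$ of $P_SX$ and $b$ of $P_TX$ with $E_Wa=0$, $\|a\|_2=1$ and $\|a-b\|_2\le\varepsilon$. Let $m$ be a conditional median of $a$ given $P_WX$. Then $m^2\le2E_Wa^2$ and $\|a-m\|_2\ge1$. After changing the signs of $a,b,m$ if necessary, $\alpha=(a-m)_+$ satisfies $\|\alpha\|_2^2\ge1/2$.

Put $\varphi=\alpha^2/\|\alpha\|_2^2$, so that $\delta_S(\varphi)=0$. The function $\beta=(b-m)_+$ depends only on $P_TX$, and $\|\alpha-\beta\|_2\le\varepsilon$. By (2.1),
$$\delta_T(\varphi)\le2\|\alpha^2-\beta^2\|_1/\|\alpha\|_2^2\le6\varepsilon+4\varepsilon^2.$$
On the other hand, $\Pr(\varphi=0\mid P_WX)\ge1/2$, so
$$\delta_W(\varphi)=2E(E_W\varphi-\varphi)_+\ge2E\{I(\varphi=0)E_W\varphi\}\ge1.$$
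Let $\varepsilon\to0$, truncating and renormalizing each $\varphi$. We obtain bounded $\varphi_j\ge0$ with mean one such that $\delta_S(\varphi_j)=0$, $\delta_T(\varphi_j)\to0$ and $\delta_W(\varphi_j)\ge1/2$. By Lemma S1, (i) fails.

*Uniqueness.* A CES is the only extreme SDR space of minimum dimension. Conversely, suppose that $X$ has a density and $\rho(S,T)=1$. With $\varphi_j$ as above, let $\mathcal E=\{V:\delta_V(\varphi_j)\to0\}$.

Choose $W\subseteq S_1\subseteq S$ and $W\subseteq T_1\subseteq T$ such that $V=S_1+T_1\notin\mathcal E$ and $\dim S_1+\dim T_1$ is maximal. Since $S,T\in\mathcal E$, there are vectors $s\in S\setminus S_1$ and $t\in T\setminus T_1$. By maximality, $V+\mathrm{span}(s)$ and $V+\mathrm{span}(t)$ belong to $\mathcal E$. They are distinct, because $(S+T)/W$ is the direct sum of $S/W$ and $T/W$.

Let $\chi$ be a bounded positive injective Borel function of $P_VX$ with mean one. Since $X$ has a density, $\delta_{V'}(\chi)=0$ if and only if $V\subseteq V'$. Apply Lemma S1 to the sequence $\varphi_1,\chi,\varphi_2,\chi,\dots$. The resulting extreme SDR spaces are the members of $\mathcal E$ that contain $V$. Both $V+\mathrm{span}(s)$ and $V+\mathrm{span}(t)$ have minimum dimension among them. ∎

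*Proof of Corollary 1.* By (2.1), the change of law alters every $\delta_S(f)$ by at most a fixed factor. Hence it preserves (iii). ∎

We record one consequence of the definition of $\rho$. Let $a$ and $b$ be square-integrable functions of $P_SX$ and $P_TX$. Their conditional correlation given $P_WX$ is at most $\rho(S,T)$ almost surely where it is defined. Otherwise we could standardize them conditionally and restrict them to the event where this fails. Therefore
$$E_W(a-b)^2\ge\{1-\rho(S,T)^2\}\,\mathrm{Var}(a\mid P_WX)\quad\text{a.s.} \tag{S.2}$$

### S2. Proof of Theorem 2

*Necessity.* Put $D=X_1-X_2$, $W=\mathrm{span}(e_1+e_2)$, and
$$S=W+\mathrm{span}(e_1-e_2),\quad S'=W+\mathrm{span}(e_3),\quad T=W+\mathrm{span}(e_1-e_2+e_3).$$
Then $S\cap T=S'\cap T=W$. Let $\rho=\max\{\rho(S,T),\rho(S',T)\}<1$. Given $X_1+X_2$, the variable $D$ is symmetric and independent of $X_3$.

Let $\pi_K=\Pr(|D|\le K\mid X_1+X_2)$. Applying (S.2) to $a=\mathrm{sign}(D)$ and $b=\mathrm{sign}(D+X_3)$ gives
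$$(1-\rho^2)(1-\pi_K)\le4\pi_K+4\Pr(|X_3|>K).$$
Hence there are $K<\infty$ and $\varepsilon>0$ such that
$$\Pr(|D|\le K\mid X_1+X_2)\ge\varepsilon\quad\text{a.s.} \tag{S.3}$$

Any i.i.d. pair satisfying (S.3) has exponential tails. To see this, enlarge $K$ so that $\Pr(|X_1|\le K)\ge1/2$. Then
$$\tfrac\varepsilon2\Pr(X_1>2t+2K)\le\varepsilon\Pr(X_1+X_2>2t+K)\le\Pr(X_1>t)^2.$$
So $J(t)=2\Pr(X_1>t-2K)/\varepsilon$ satisfies $J(2t)\le J(t)^2$. Since $J$ decreases to zero, it decays exponentially. The left tail is treated in the same way.

Now apply (S.2) to $(a,b)=(D,\,D+X_3-EX_3)$ and to $(a,b)=(X_3,\,D+X_3)$. This gives
$$(1-\rho^2)\mathrm{Var}(X_3)\le E(D^2\mid X_1+X_2)\le\mathrm{Var}(X_3)/(1-\rho^2).$$
As in the characterizations of Laha & Lukacs (1960), we use the identity
$$2\Lambda''(\theta)=E\{D^2e^{\theta(X_1+X_2)}\}/Ee^{\theta(X_1+X_2)}.$$
It yields the bounds (3.1) on the interior of the domain of $\Lambda$.

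Suppose that this domain has a finite endpoint $\theta_0$. Since $\Lambda''$ is bounded, Fatou's lemma gives $\Lambda(\theta_0)<\infty$. Tilting by $e^{\theta_0(X_1+X_2)}$ keeps $X_1,X_2$ i.i.d. and preserves (S.3). The tilted law therefore has exponential tails, so $\Lambda$ is finite beyond $\theta_0$. This is a contradiction.

*Sufficiency.* Let $X_1$ have log-concave density $e^{-\psi}$, and let $\Lambda^*$ be the Legendre transform of $\Lambda$. By (3.1), every $x\in\mathbb R$ is the mean $\Lambda'(\theta)$ of a tilted law, whose density at $x$ is $\exp\{\Lambda^*(x)-\psi(x)\}$. A log-concave density with unit variance takes a value in $[1/8,1]$ at its mean (Lovász & Vempala 2007, Lemma 5.5). Hence $\psi-\Lambda^*$ is bounded. By Corollary 1, we may assume that $X$ has a smooth density $e^{-\Psi}$ whose potential $\Psi$ has Hessian eigenvalues bounded above and away from zero.

A spectral gap for the Gibbs sampler is known for such densities (Ascolani et al. 2024), and we include the short argument that we need. Every proper subspace is a finite intersection of hyperplanes, so it suffices to verify Theorem 1(ii) for hyperplanes $T=v^\perp$ with $P_Sv\ne0$.

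Let $W=S\cap T$. On each fibre of $P_W$, parametrized by $z\in W^\perp$, use the linear coordinates $t=(P_Sv)^\top z$ and $x=P_Tz$. In these coordinates $\kappa I\preceq\nabla^2\Psi\preceq LI$, with $\kappa,L>0$ independent of the fibre. The Poincaré inequality $\mathrm{Var}(h)\le\kappa^{-1}E\|\nabla h\|^2$ (Brascamp & Lieb 1976) holds on the fibre, and also conditionally on $x$. Thus, for bounded $a=a(t)$,
$$\mathrm{Var}\{E(a\mid x)\}\le\kappa^{-1}E\|\mathrm{Cov}(a,\nabla_x\Psi\mid x)\|^2\le(L/\kappa)^2E\,\mathrm{Var}(a\mid x).$$
It follows that $\rho(S,T)^2\le L^2/(L^2+\kappa^2)<1$. ∎

### S3. Proof of Lemma 1

Write $\|P_Sv\|=\sin\theta$ with $0<\theta\le\pi/2$. Put $u=P_Sv/\sin\theta$ and $W=S\cap v^\perp$. Then $S$ is the orthogonal sum of $W$ and $\mathrm{span}(u)$, and $G_S=\{O\in G_W:Ou=u\}$.

Let $J_\phi$ be the rotation by the angle $\phi$ in the plane spanned by $v$ and $e$. It belongs to $G_T\cap G_W$, and
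$$u^\top J_\phi u=\cos^2\theta+\sin^2\theta\cos\phi.$$
So the angle between $u$ and $J_\phi u$ takes every value in $[0,2\theta]$.

Suppose that $O\in G_W$ moves $u$ by an angle of at most $2\theta$. Choose $\phi$ with $u^\top J_\phi u=u^\top Ou$. The unit vectors $J_\phi u$ and $Ou$ have the same projection onto $S$, so some $O_1\in G_S$ maps the first to the second. Then $(O_1J_\phi)^{-1}O\in G_S$, that is, $O\in G_SG_TG_S$.

For a general $O\in G_W$, put $n=\lceil\pi/(2\theta)\rceil$. There is a planar rotation $M\in G_W$ that moves $u$ by at most $2\theta$ and satisfies $M^nu=Ou$. Hence $O\in M^nG_S$ is a product of $n$ elements of $G_T$ and $n+1$ elements of $G_S$. Finally, $n+1\le\pi/(2\theta)+2\le4/\sin\theta$. ∎

### S4. Proof of Theorem 3

*Sufficiency.* Assume (A2). It is enough to prove (4.2). Indeed, if $S$ and $T$ are extreme SDR spaces and $S\not\subseteq T$, then (4.2) gives a smaller extreme SDR space $S\cap v^\perp\supseteq S\cap T$. Repeating this reaches $S\cap T$.

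We may assume that $P_Sv\ne0$. Put $W=S\cap v^\perp$, $u=P_Sv/\|P_Sv\|$, $a=E_Sf$ and $b=E_Tf$. Condition on $P_WX=w$, and identify $W^\perp$ with $\mathbb R^q$. The conditional density of $z\in\mathbb R^q$ is proportional to $h(\|z\|)$, where $h(r)=g(\|w\|^2+r^2)$.

Either $W=\{0\}$ or $q\le p-1$, so (4.1) applies with this $q$. Rescale $z$ so that $\inf\{r:h(r)\le h(0)/A\}=1$. Then
$$h(r)>h(0)/A\ \ (r<1),\qquad h(\lambda r)\le A\lambda^{-q-2\eta}h(r)\ \ (r,\lambda\ge1). \tag{S.4}$$
On the fibre, $a$ depends only on $u^\top z$, and $b$ depends only on the projection of $z$ onto $T'=W^\perp\cap v^\perp$. For almost every $w$, both are integrable on each ball on which $h$ is bounded away from zero. Only such balls are used below.

*Step 1: a single ball.* Let $B_r$ be the centred open ball of radius $r$, and let $a_r$ be the Lebesgue average of $a$ over it. The uniform law on $B_r$ is the projection of the uniform law on the sphere of radius $r$ in $\mathbb R^{q+2}$. On that sphere, put $\Delta(O)=\|a\circ O-a\|_1$. Then $\Delta(\mathrm{span}(u))=0$ and $\Delta(T')\le2\|a-b\|_1$.

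Apply Lemma 1 with $e$ one of the two added coordinate vectors. It gives $\Delta(O)\le8\|a-b\|_1/\|P_Sv\|$ for every orthogonal $O$. Averaging over $O$ yields
$$\int_{B_r}|a-a_r|\le I(r):=\int_{B_r}k,\qquad k=8|a-b|/\|P_Sv\|. \tag{S.5}$$

*Step 2: combining balls.* By (S.5), $|a_r-a_{r'}|\le2^qI(r)/\mathrm{vol}(B_r)$ for $r/2\le r'\le r$. Chaining through the radii $1,2,4,\dots$ gives, for $r\ge1$,
$$\int_{B_r}|a-a_1|\le(1+2^q)I(r)+2^q\sum_{j\ge1:\,2^j<r}(r/2^j)^qI(2^j). \tag{S.6}$$

We integrate this over the level sets of $h$, a device used by Dyda & Kassmann (2013). For $0<t<h(0)/A$, the set $\{z:h(\|z\|)>t\}$ is a ball $B_{r_t}$ with $r_t\ge1$. Integrating its indicator over $t$ gives $\min\{h,h(0)/A\}$, which lies between $h/A$ and $h$. Since $r_t>r$ implies $t<h(r)$, (S.4) gives
$$\int_{\{t:\,r_t>2^j\}}(r_t/2^j)^q\,dt\le\sum_{i\ge0}2^{q(i+1)}h(2^{i+j})\le Ch(2^j).$$
It also gives $\sum_{j\ge1:\,2^j>\|z\|}h(2^j)\le Ch(\|z\|)$. Taking $r=r_t$ in (S.6) and integrating over $t$, we obtain
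$$\int|a-a_1|\,h(\|z\|)\,dz\le C\int k\,h(\|z\|)\,dz,$$
where $C$ depends only on $p,A,\eta$.

*Step 3: combining fibres.* Replacing $a_1$ by the conditional mean of $a$ costs at most a factor of two. Integrating over $w$ gives $\delta_W(a)\le C\|a-b\|_1/\|P_Sv\|$. Now (4.2) follows from $\delta_W(f)\le\delta_S(f)+\delta_W(a)$ and $\|a-b\|_1\le\delta_S(f)+\delta_T(f)$.

*Necessity.* Assume the intersection property, and write $\{g>0\}=[0,s_+)$. Take either $q=p$ and $s=0$, or $q=p-1$ and $0\le s<s_+$. Let $\mu_s$ be the law on $\mathbb R^q$ with density $h(\|z\|)\propto g(s+\|z\|^2)$, and let $m(s)$ be the median of $\|z\|^2$ under $\mu_s$.

By dominated convergence, $\mu_s$ is continuous in $s$ in total variation. The median is unique, so it is also continuous. The constants below do not depend on $s$.

*Step 1: decay beyond the median.* Let $W=\{0\}$ or $W=\mathrm{span}(e_p)$, according to the value of $q$. Apply (S.2) to $W+\mathrm{span}(e_1)$ and $W+\mathrm{span}(e_2)$, with $a=I(|X_1|>r)$ and $b=I(|X_2|>r)$. Writing $\pi(r)=\mu_s(|z_1|>r)$, we find $\kappa\in(0,1)$ such that
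$$2\kappa\,\pi(r)\{1-\pi(r)\}\le\mu_s(|z_1|>r\ge|z_2|).$$
When $q=p-1$, this holds first for almost every $s$, and then for every $s$ by continuity.

Put $L=4/\kappa$. If $|z_1|>Lr$ and $|z_2|\le r$, then the polar angle $\phi$ of $(z_1,z_2)$ satisfies $|\sin\phi|<1/L$, and the polar radius exceeds $2r$. These two events are independent, with probabilities at most $1/L$ and $2\pi(r)$. Hence
$$\mu_s(|z_1|>r\ge|z_2|)\le\pi(r)-\pi(Lr)+2\pi(r)/L.$$
For $r^2\ge m(s)$ we have $\pi(r)\le1/2$, and therefore $\pi(Lr)\le(1-\kappa/2)\pi(r)$.

Let $\Pi(r)=\mu_s(\|z\|>r)$, so that $\pi(r)\le\Pi(r)\le q\pi(r/\sqrt q)$. Iteration gives $\eta>0$ such that
$$\Pi(\lambda r)\le C\lambda^{-2\eta}\Pi(r),\qquad r^2\ge m(s),\ \lambda\ge1.$$
In particular, $\Pi(r)\le2\mu_s(r<\|z\|\le L'r)\le Cr^qh(r)$ for a fixed $L'$. Monotonicity of $h$ also gives $r^qh(r)\le C\Pi(r/2)$ for every $r>0$.

Combining the last three bounds gives $h(\lambda r)\le C\lambda^{-q-2\eta}h(r)$ for $r^2\ge m(s)$ and $\lambda\ge2$. Monotonicity extends this to $\lambda\ge1$. At $r^2=m(s)$ we have $\Pi(r)=1/2$, so the same bounds give $h(r/\sqrt2)\le Cr^{-q}\le Ch(r)$. In terms of $g$, there is $C_0\ge1$ such that
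$$g(s+\lambda t)\le C_0\lambda^{-q/2-\eta}g(s+t)\qquad(t\ge m(s),\ \lambda\ge1), \tag{S.7}$$
$$g\{s+m(s)/2\}\le C_0\,g\{s+m(s)\}. \tag{S.8}$$

*Step 2: moving the conditioning value.* Choose $A$ larger than both $2^{q/2+\eta}C_0$ and $g(0)/g\{m(0)\}$. Suppose that $0<g(s+t)\le g(s)/A$, since (4.1) is trivial when $g(s+t)=0$. Then $\xi=s+t$ lies in $(m(0),s_+)$. For $q=p$ and $s=0$, (S.7) now gives (4.1).

For $q=p-1$, the continuous map $s'\mapsto s'+m(s')$ starts at $m(0)$ and tends to $s_+$. So $\xi=s'+m(s')$ for some $s'$. By (S.8),
$$g\{\xi-m(s')/2\}\le C_0g(\xi)<g(s),$$
which forces $t>m(s')/2$. Thus
$$s+\lambda t=\xi+(\lambda-1)t\ge s'+\tfrac{\lambda+1}2\,m(s').$$
Applying (S.7) at $s'$ gives (4.1). Taking the larger $A$ and the smaller $\eta$ from the two values of $q$ proves (A2). ∎

**Remark S1.** Step 1 of the sufficiency proof also works with the $L^\infty$ norm. It bounds the essential oscillation of $a$ on every centred ball in the support of the fibre by $16\|a-b\|_\infty/\|P_Sv\|$. Under (A1), that support is an increasing union of such balls. Hence (4.2) holds with $L^\infty$ norms, and the uniform CES exists under (A1) alone.

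### S5. Proof of Corollary 2

Let $s_j=\inf\{s\ge0:g(s)\le2^{-j}g(0)\}$ and $d_j=s_{j+1}-s_j$. We first show that there are $j_0$ and $1<\gamma<2^{2/p}$ such that
$$d_{j+1}\le\gamma d_j\qquad(j\ge j_0). \tag{S.9}$$

The variable $R^p$ is also in a max-domain of attraction. Its density is proportional to $g(x^{2/p})$, which is non-increasing. For such densities the von Mises conditions are necessary (Resnick 1987, Propositions 1.15–1.17). Expressed in terms of $g$, they give one of three cases.

- *Fréchet.* The function $g$ is regularly varying at infinity with index $-\beta<-p/2$. Inversion gives $s_{j+1}/s_j\to2^{1/\beta}$, so $d_{j+1}/d_j\to2^{1/\beta}$.
- *Gumbel.* There is a positive function $b$ with $g\{s+xb(s)\}/g(s)\to e^{-x}$ locally uniformly as $s\uparrow s_+$. Then $d_j\sim b(s_j)\log2$ and $d_j+d_{j+1}\sim b(s_j)\log4$, so $d_{j+1}/d_j\to1$.
- *Weibull.* Here $s_+<\infty$, and $g(s_+-x)$ is regularly varying at zero with index $\kappa\ge0$. Either $d_j=0$ eventually, or $(s_+-s_{j+1})/(s_+-s_j)\to2^{-1/\kappa}$, read as zero when $\kappa=0$. In the latter case $d_{j+1}/d_j$ has the same limit.

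Each case implies (S.9).

Now let $A\ge2^{j_0+2}$, and suppose that $0<g(s+t)\le g(s)/A$. Choose $j$ with $s_j\le s+t<s_{j+1}$. Then $j-1\ge j_0$ and $g(s)>2^{1-j}g(0)$. Hence $s<s_{j-1}$ and $t>d_{j-1}$. By (S.9), $s_{j+i}\le s+C\gamma^it$ for all $i\ge0$, and so
$$g(s+C\gamma^it)\le2^{-j-i}g(0)\le2^{1-i}g(s+t).$$
Therefore $g(s+\lambda t)\le C\lambda^{-1/\log_2\gamma}g(s+t)$ for $\lambda\ge1$, where $C$ depends only on $\gamma$. Since $1/\log_2\gamma>p/2$, enlarging $A$ gives (A2). ∎

### S6. Proofs for Section 5

*Proof of Theorem 4.* Put $\Delta_y(O)=\|F_y\circ O-F_y\|_r$. Conditioning on $P_SU$ is the same as averaging over $G_S$. Hence
$$\|F_y-E(F_y\mid P_SU)\|_r\le\Delta_y(S)\le2\|F_y-E(F_y\mid P_SU)\|_r,$$
so $S$ is contour-sufficient if and only if $\Delta_y(S)\to0$. We claim that
$$S,T\text{ contour-sufficient and }S+T\ne\mathbb R^p\ \Longrightarrow\ S\cap T\text{ contour-sufficient}. \tag{S.10}$$
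Take a unit vector $e\perp S+T$. If $S\not\subseteq T$, there is a unit vector $v\in T^\perp\cap e^\perp$ with $P_Sv\ne0$. By Lemma 1, $S\cap v^\perp$ is contour-sufficient. Repeating this proves (S.10).

(i) Suppose that a contour-sufficient $T$ contains neither $S_0$ nor $S_0^\perp$. Then $T^\perp$ is not the union of its two proper subspaces $T^\perp\cap S_0$ and $T^\perp\cap S_0^\perp$. Choose a unit vector $v\in T^\perp$ outside both.

Put $S_1=H_vS_0$, which differs from $S_0$. Since $H_v\in G_T$ and $G_{S_1}=H_vG_{S_0}H_v$, the subspace $S_1$ is contour-sufficient. Moreover, $S_0+S_1\subseteq S_0+\mathrm{span}(v)\ne\mathbb R^p$. By (S.10), $S_0\cap S_1$ is contour-sufficient, which contradicts the minimality of $\dim S_0$.

(ii) A contour-sufficient subspace contained in all the others must equal $S_0$. If a vector $v$ as in (ii) exists, then $v^\perp$ is contour-sufficient and does not contain $S_0$. Conversely, suppose that some contour-sufficient $T$ does not contain $S_0$. By (i), $\{0\}\ne T^\perp\subseteq S_0$, and any unit vector in $T^\perp$ has the stated property. ∎

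*Proof of Theorem 5.* We have
$$ER^{\mathrm it}=E\sigma^{\mathrm it}\cdot2^{\mathrm it/2}\,\Gamma\{(p+\mathrm it)/2\}/\Gamma(p/2).$$
So (i) says that the characteristic function of $\log R$ has no zeros.

Suppose that $ER^{\mathrm it}=0$. Put $f(x)=1+\cos(t\log|x_1|)$, and let $\Pr(Y>y\mid X)=f(X)/y$ for $y\ge2$. Then $E(f\mid U)=1$. Thus (ii) fails with $S=\mathrm{span}(e_1)$ and $T=\{0\}$.

Now assume (i), and take $S,T$ as in (ii). The limit of $f_y$ has the form $f(P_SX)$, with $f$ a bounded Borel function on $S$. Hence $F_y\to\Phi(P_SU)$ in $L^1$, where $\Phi(x)=Ef(Rx)$. By (S.10), $W=S\cap T$ is contour-sufficient. Since $S\ne\mathbb R^p$, the vector $P_SU$ has a positive density on the unit ball of $S$. So $\Phi$ agrees almost everywhere on that ball with a function of $P_Wx$.

Let $\mathcal L=\{(x,x')\in S\times S:P_Wx=P_Wx'\}$. By polar coordinates in $\mathcal L$, for almost every $(x,x')\in\mathcal L$ the bounded function $\omega(\tau)=f(e^\tau x)-f(e^\tau x')$ satisfies
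$$E\,\omega(\tau+\log R)=0 \tag{S.11}$$
for almost all sufficiently negative $\tau$.

The density of $\log\|Z\|$ is proportional to $\exp(pl-e^{2l}/2)$. It is analytic, and it has an integrable majorant on each closed substrip of $|\mathrm{Im}\,l|<\pi/4$. Hence the left side of (S.11) is real-analytic in $\tau$, and so it vanishes for all $\tau$.

Wiener's theorem (Rudin 1991, Chapter 9) states that a bounded function is zero almost everywhere if its convolution with an integrable kernel vanishes and the Fourier transform of the kernel has no zeros. Thus $\omega=0$ almost everywhere. It follows that $f(x)=f(x')$ almost everywhere on $\mathcal L$, so $f$ is almost everywhere a function of $P_Wx$. Therefore $W$, and hence $T$, is an extreme SDR space. ∎

*Verification of Example 3.* For $y>0$, $\Pr(Y>y\mid U=u)$ equals $\Pr(Ru_1>y)$ if $u_2>0$, and $\tfrac12\Pr(2^{1/\nu}Ru_1>y)$ otherwise. By regular variation, both expressions divided by $\Pr(R>y)$ converge uniformly to $(u_1)_+^\nu$. By Theorem 4(i), $\mathrm{span}(e_1)$ is therefore the only contour-sufficient subspace of dimension at most one.

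This line is not an extreme SDR space. Indeed, given $X_1>y$ and the value of $X_1$, the probability $\Pr(Y>y\mid X)$ equals $1$ or $1/2$ with equal chances. Also $\Pr(Y>y)\sim\Pr(X_1>y)$. Hence $\liminf\delta_{\mathrm{span}(e_1)}(f_y)\ge1/4$.

By Corollary 2 the CES exists. It lies in $\mathrm{span}(e_1,e_2)$ and is contour-sufficient, so it is the whole plane. ∎
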